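\documentclass[12pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\textbf{The optimal Tukey depth of flats of fixed codimension, up to logarithmic factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13cm}
\vspace*{-10mm}\small
\textbf{Abstract}. The Tukey depth of a flat is the least probability of a closed halfspace containing it. For every fixed codimension $m\ge2$, we determine up to logarithmic factors how close to $1/2$ this depth can always be made. When $p/r$ is large, any $r$ distributions on $\R^p$ have a common flat of codimension $m$ whose depth is at least
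$1/2-(r/p)^{m/(2m-2)}\log^{O(1)}(p/r)$
for each of them. The flat may be required to pass through any given point. A random construction shows that the exponent $m/(2m-2)$ is optimal for every $r$. The main tool is a Borsuk--Ulam theorem for the halfspace distance between distributions. All constants depend on $m$.
\vspace{1mm}

{\bfseries\itshape Key words:} Tukey depth; Depth of a subspace; Centerflat; Center transversal; Borsuk--Ulam theorem
\vspace{1mm}

\textbf{Mathematics Subject Classification Codes:} 52C35; 62H05; 55M20; 11K38
\end{minipage}
\end{center}

\section{Introduction}

\citet{Tuk1975} measured the centrality of a point $z\in\R^p$, relative to the distribution $P$ of a random vector $X$, by
\[
D(z|P)=\inf_{u\in\Sp^{p-1}}P(u^\top X\le u^\top z),
\]
where $\Sp^{p-1}$ is the unit sphere. The same idea applies to a flat, that is, an affine subspace $\mathbf F$ of $\R^p$:
\[
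D(\mathbf F|P)=\inf\{P(H): H\supset\mathbf F\text{ is a closed halfspace}\}.
\]
If $\mathbf F$ has codimension $m$, this is the depth of a point in an $m$-dimensional projection of $P$.
\medskip

The depth of a point is a basic tool of robust statistics \citep{DG1992,ZS2000}. The depth of a flat arises in its computation. \citet{Liu2014} expressed the sample depth of $z$ as the \emph{smallest} depth of a flat of given dimension through $z$, and built two algorithms on this observation; see also \citet{DM2016}. Our subject is the \emph{largest} depth of such a flat. It tells how well a distribution can be centered by choosing the projection. For a distribution with a density, the ideal value is $1/2$.
\medskip

The centerpoint theorem of \citet{Rado1946} gives a flat of codimension $m$ and depth at least $1/(m+1)$. \citet{MP2018} raised this to $1/(m+1)+1/(3(m+1)^3)$ for $2\le m<p$. For $m=2$, \citet{BMN2010} obtained the much larger depth $1/2-1/(4p-2)$. They suggested the general value
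\begin{equation}\label{BMN}
\frac{p-m+1}{2p-m+1}=\frac12-\frac{m-1}{2(2p-m+1)},
\end{equation}
which has become known as the centerflat conjecture; see also \citet{BN2012}. As Magazinov and P\'or point out, a theorem of \citet{Kla2010} implies that the guaranteed depth tends to $1/2$ when $m$ is fixed and $p\to\infty$. To our knowledge, the rate of this convergence has not been determined for any $m\ge3$.
\medskip

The same question can be asked for $r$ distributions at once. The center transversal theorem \citep{ZV1990,Dol1992} gives a common flat of depth at least $1/(m+1)$ when $p\ge r+m-1$. \citet{BKM2018} reached the depth of Magazinov and P\'or when $p\ge3r+m-1$.
\medskip

Here we find the rate, up to logarithmic factors, for every fixed $m\ge2$ and every $r$. When $p/r$ is large, the guaranteed depth falls short of $1/2$ by
\[
(r/p)^{m/(2m-2)},
\]
up to a power of $\log(p/r)$. Thus the dimension needed to guarantee depth $1/2-\eps$ is $r\eps^{-2+2/m}$, up to a power of $\log(1/\eps)$. For a single distribution and $m=2,3,4,\ldots$, the rates are $p^{-1},p^{-3/4},p^{-2/3},\ldots$. In particular, \eqref{BMN} is too optimistic for fixed $m\ge3$ and large $p$.
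\medskip

Most of the work lies in the existence of the flat. One would like to balance a net of halfspaces by the Borsuk--Ulam theorem, but this meets two obstacles. First, a net of accuracy $\eps$ may need about $\eps^{-(m-1)}$ halfspaces, while only about $\eps^{-2+2/m}$ parameters per distribution are available. Second, the net has to move with the projection, because the projected mass may concentrate arbitrarily close to hyperplanes. We remove the first obstacle by counting the possible approximate values of the test map, in place of its coordinates. We remove the second by showing that every halfspace can be recognized from the probabilities of a polylogarithmic number of cones, however irregular the distribution is.
\medskip

Section \ref{Flat} states the results and reduces the existence of the flat to a Borsuk--Ulam theorem for distributions. Sections \ref{Odd} and \ref{Locate} deal with the two obstacles, and Section \ref{Balance} proves that theorem. Section \ref{Optimal} shows that the exponent is optimal. Section \ref{Conclude} lists some remaining questions.

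\section{Tukey depth for a flat}
\label{Flat}

A flat of codimension $m$ has the form $\mathbf F=\{x:Ax=b\}$, where $A$ is an $m\times p$ matrix of rank $m$. Its depth is
\[
D(\mathbf F|P)=\inf_{u\in\Sp^{m-1}}P\big(u^\top(AX-b)\le0\big).
\]
For $b=0$ and an empirical $P$, this is the depth of a subspace in \citet{Liu2014}. Throughout, $m\ge2$ is fixed and
\[
\kappa=\frac{m}{2m-2}=\frac12+\frac1{2(m-1)}.
\]
The letters $c$, $C$ and $s_0$ denote positive constants that depend only on $m$ and may change from place to place. Logarithms are natural.

\begin{theorem}\label{Main}
Let $m\ge2$ and $r\ge1$, and suppose that $s=p/r\ge s_0$.
\begin{enumerate}
\item[(i)] For any Borel probability distributions $P_1,\ldots,P_r$ on $\R^p$ and any $z\in\R^p$, there is a flat $\mathbf F\ni z$ of codimension $m$ such that
\[
\min_{i\le r}D(\mathbf F|P_i)\ge\frac12-C\left(\frac{(\log s)^{m^2+2}}{s}\right)^{\kappa}.
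\]
\item[(ii)] There are absolutely continuous distributions $P_1,\ldots,P_r$ on $\R^p$ such that every flat $\mathbf F$ of codimension $m$ satisfies
\[
\min_{i\le r}D(\mathbf F|P_i)\le\frac12-c\left(\frac1{s\log s}\right)^{\kappa}.
\]
\end{enumerate}
\end{theorem}

Part (i) covers samples of any size, even when $z$ lies outside their convex hull. Empirical probabilities converge uniformly over halfspaces, so part (ii), with $c$ halved, also holds for suitable large samples in general position.
\medskip

Part (i) comes from a more general statement. For $u\in\R^m\setminus\{0\}$, let $H_u=\{y:u^\top y>0\}$. Call a distribution on $\R^m$ \emph{smooth} if every hyperplane through the origin has probability zero. No density is required.

\begin{theorem}\label{BU}
Let $m\ge2$. For $i=1,\ldots,r$, let $\xi\mapsto\nu_{i,\xi}$ be a weakly continuous map from $\Sp^K$ into the smooth distributions on $\R^m$. If $s=K/r\ge s_0$, there is $\xi\in\Sp^K$ such that
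\[
\max_{i\le r}\ \sup_{u\in\Sp^{m-1}}\big|\nu_{i,\xi}(H_u)-\nu_{i,-\xi}(H_u)\big|\le C\left(\frac{(\log s)^{m^2+2}}{s}\right)^{\kappa}.
\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{Main}(i), given Theorem \ref{BU}}. We may take $z=0$ and $p\ge2m$. Put $K=p-m\ge p/2$. For $\xi=(\xi_0,\ldots,\xi_K)\in\Sp^K$, define the $m\times p$ matrix $A_\xi$ by
\begin{equation}\label{Axi}
(A_\xi x)_a=\sum_{b=0}^K\xi_b\,x_{a+b},\qquad a=1,\ldots,m.
\end{equation}
Its rows are shifts of $\xi$, so it has rank $m$. Also $A_{-\xi}=-A_\xi$.

Suppose first that the $P_i$ are absolutely continuous, and let $\nu_{i,\xi}$ be the law of $A_\xi X$ under $P_i$. These laws are smooth and weakly continuous in $\xi$, and $\nu_{i,-\xi}(H_u)=1-\nu_{i,\xi}(H_u)$. Let $\Delta$ be the bound in Theorem \ref{BU}. That theorem gives $\xi$ with
\begin{equation}\label{half}
P_i(u^\top A_\xi X\le0)\ge\frac12-\frac\Delta2\qquad\text{for all $i$ and $u$}.
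\end{equation}
In general, apply this to $X+Z/k$, where $Z$ is an independent standard normal vector, and obtain $\xi^{(k)}$. Along a subsequence, $\xi^{(k)}\to\xi$, and then $u^\top A_{\xi^{(k)}}(X+Z/k)\to u^\top A_\xi X$ almost surely. Since $(-\infty,0]$ is closed, \eqref{half} passes to the limit. Take $\mathbf F=\ker A_\xi$. \qed
\medskip

Theorem \ref{BU} also gives projections that are nearly centrally symmetric.

\begin{corollary}
Let $P_1,\ldots,P_r$ be absolutely continuous on $\R^p$, and let $s=p/r\ge s_0$. There is an $m\times p$ matrix $A$ of rank $m$ such that, for all $i$ and all affine halfspaces $H\subset\R^m$,
\[
|P_i(AX\in H)-P_i(-AX\in H)|\le s^{-1/2-1/(2m)}(\log s)^C.
\]
\end{corollary}

\noindent\textbf{Proof}. Apply Theorem \ref{BU} in dimension $m+1$ to the laws of $(A_\xi X,1)$, which are smooth. \qed

\section{Odd maps with a small image}
\label{Odd}

By the Borsuk--Ulam theorem, a continuous odd map $\Sp^K\to\R^M$ has a zero if $K\ge M$. An approximate zero needs far fewer parameters when the image is small. A cube of radius $\eta$ will mean a set $\{y:\|y-c\|_\infty<\eta\}$.

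\begin{proposition}\label{Entropy}
Let $f_1,\ldots,f_r:\Sp^K\to\R^M$ be continuous and odd. Suppose that the image of each is covered by $N$ cubes of radius $\eta$, and that
\[
K>16\,r\log(2M)\log(2N).
\]
Then there is $\xi\in\Sp^K$ with $\|f_i(\xi)\|_\infty<\eta$ for all $i$.
\end{proposition}

For $r=1$, this is essentially a bound on the coindex of a sign complex in the sense of \citet{FHV2026}. Logarithmic-product bounds for sign matrices are the subject of \citet{Zhang2026}, and we claim no novelty for a bound of this form. We give a direct proof of the version that we need.
\medskip

\noindent\textbf{Proof}. Suppose that there is no such $\xi$. We shall construct odd maps from $\Sp^K$ to a sphere whose $K$-dimensional volumes tend to zero, which is impossible.

\emph{Step 1: a sign matrix.} Fix $i$ and drop it from the notation. For $y\in\R^M$, write $y_{-a}=-y_a$. Let $c_1,\ldots,c_N$ be the centers of the cubes, put $c_{-b}=-c_b$, and define
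\[
T_{ab}=\sgn\,(c_b)_a,\qquad a\in\{\pm1,\ldots,\pm M\},\quad b\in\{\pm1,\ldots,\pm N\}.
\]
Then $T_{-a,b}=T_{a,-b}=-T_{ab}$. The open sets $O_b=\{\xi:\|f(\xi)-c_b\|_\infty<\eta\}$ cover $\Sp^K$, and $O_{-b}=-O_b$. Choose a $C^\infty$ partition of unity $(\pi_b)$ subordinate to them. By averaging, we may assume that $\pi_{-b}(-\xi)=\pi_b(\xi)$. Define the strictly positive probability vector
\[
w^0_b(\xi)=\frac34\,\pi_b(\xi)+\frac1{8N}.
\]
If $f(\xi)_a\ge\eta$, then $T_{ab}=1$ whenever $\pi_b(\xi)>0$. The rows of $T$ sum to zero. Hence
\begin{equation}\label{start}
\|f(\xi)\|_\infty\ge\eta\quad\Longrightarrow\quad\max_a\,(Tw^0(\xi))_a\ge\frac34.
\end{equation}

\emph{Step 2: an iteration.} Put $\beta=4\log(2M)$ and $\gamma=4\log(2N)$. For $k\ge0$, define probability vectors $z^k(\xi)$ and $w^{k+1}(\xi)$ by
\[
z^k_a\propto\exp\big(\beta(Tw^k)_a\big),\qquad w^{k+1}_b\propto\exp\big(\gamma(T^\top z^k)_b\big).
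\]
Let $\Ent$ denote Shannon entropy. By the Gibbs variational principle, each of the two updates maximizes
\[
E(z,w)=z^\top Tw+\frac{\Ent(z)}\beta+\frac{\Ent(w)}\gamma
\]
in one argument. Thus $E(z^k,w^k)\ge E(z^0,w^0)\ge\max_a(Tw^0)_a$. Both entropy terms lie in $[0,1/4]$. By \eqref{start}, $\|f(\xi)\|_\infty\ge\eta$ therefore implies $\max_a(Tw^k(\xi))_a\ge1/4$ for all $k$. The symmetries of $T$ give $w^k_{-b}(-\xi)=w^k_b(\xi)$ by induction, so $Tw^k$ is odd in $\xi$.

Now restore the index $i$. The map
\[
G_k(\xi)=\big(T_1w_1^k(\xi),\ldots,T_rw_r^k(\xi)\big)\in\R^{2Mr}
\]
is $C^\infty$ and odd, and by our supposition $\|G_k\|\ge1/4$ everywhere. By the Borsuk--Ulam theorem, $K<2Mr$, and the image of $g_k=G_k/\|G_k\|$ meets every linear subspace of codimension $K$ in at least two points. The spherical Crofton formula \citep[3.2.48]{Fed1969} shows that the $K$-volume of $g_k$, counted with multiplicity, is at least the volume of $\Sp^K$.

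\emph{Step 3: the volume contracts.} Give each open probability simplex the Fisher metric $\|dw\|_w^2=\sum_b(dw_b)^2/w_b$. For the update $w\mapsto z$ we have $dz_a=\beta z_a\big((T\,dw)_a-z^\top T\,dw\big)$. Hence
\[
\|dz\|_z^2\le\beta^2\sum_az_a(T\,dw)_a^2=\sum_a\Big(\sum_b\Lambda_{ab}\frac{dw_b}{\sqrt{w_b}}\Big)^2,
\qquad \Lambda_{ab}=\beta\sqrt{z_a}\,T_{ab}\sqrt{w_b}.
\]
Since $\sum_{a,b}\Lambda_{ab}^2\le\beta^2$, the squared singular values of the differential sum to at most $\beta^2$. On the product of the $r$ simplices, they sum to at most $r\beta^2$. By the inequality of arithmetic and geometric means, this update multiplies $K$-volumes by at most $(r\beta^2/K)^{K/2}$. In the same way, $z\mapsto w$ multiplies them by at most $(r\gamma^2/K)^{K/2}$.

A full round thus multiplies volumes by at most $(r\beta\gamma/K)^K<1$. So the Fisher volume of $\xi\mapsto(w_1^k(\xi),\ldots,w_r^k(\xi))$, which is finite for $k=0$, tends to zero. The Fisher metric dominates the Euclidean one, the $T_i$ are fixed linear maps, and $G\mapsto G/\|G\|$ has a differential of norm at most $4$ where $\|G\|\ge1/4$. Hence the volume of $g_k$ tends to zero, contradicting Step 2. \qed

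\section{Locating a direction vector}
\label{Locate}

To use Proposition \ref{Entropy}, we need a list of test functions that does not depend on the distribution and whose length has a small logarithm. A fixed grid of direction vectors will not do, since very close directions can cut off very different masses. We shall describe a direction by probabilities instead.
\medskip

In this section, $\sigma$ is a smooth distribution on $\R^m$. For $u,v\ne0$, put
\[
\chi_u(y)=\sgn(u^\top y),\qquad d(u,v)=\sigma\{\chi_u\ne\chi_v\}.
\]
The pseudometric $d$ is continuous on $\Sp^{m-1}$, and hence totally bounded. The \emph{level} of $u$ is the index of its last nonzero coordinate. Its \emph{type} consists of its level and the sign of that coordinate. All these notions are invariant under positive scaling. We identify $\R^j$ with the span of the first $j$ coordinate vectors $e_1,\ldots,e_j$. A \emph{cell} is a set
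\[
\mathbf C(v_0,\ldots,v_m)=H_{v_0}\cap\cdots\cap H_{v_m}.
\]
Repetitions are allowed, so each $H_u$ is a cell.
\medskip

The next proposition says that boundedly many vectors of lower level detect every displacement of $u$ of a given size.

\begin{proposition}\label{Detect}
Let $u$ have level $j\ge2$, and let $0<\lambda\le1$. There is a set $V(u,\lambda)$ of at most $C$ unit vectors of level less than $j$ with the following property. If $u'$ has the type of $u$ and $\lambda/2<d(u,u')\le\lambda$, then there are $v_0,\ldots,v_{j-1}\in V(u,\lambda)$ and $\psi:\{\pm1\}^j\to\{\pm1\}$ such that $\phi=\psi(\chi_{v_0},\ldots,\chi_{v_{j-1}})$ satisfies
\[
\int(\chi_{u'}-\chi_u)\,\phi\,d\sigma\ge\frac\lambda4.
\]
\end{proposition}

\noindent\textbf{Proof}. Scale all vectors of the type of $u$ so that their $j$th coordinate has absolute value one. They then form the affine space $u+\R^{j-1}$. We may assume that some $u'$ satisfies the hypotheses. Choose a finite set $\mathcal U$ of such vectors so that every other one is within $d$-distance $\lambda/8$ of $\mathcal U$. Moving $u'$ by $\lambda/8$ changes the integral by at most $\lambda/4$. It therefore suffices to obtain the lower bound $\lambda/2$ for $u'\in\mathcal U$.

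Let the affine hull of $\mathcal U$ have dimension $k-1$, so that $k\le m$. Choose $u_1,\ldots,u_k\in\mathcal U$ spanning a simplex of maximal $(k-1)$-volume. By Cramer's rule, each $u'\in\mathcal U$ can be written as
\[
u'=\sum_{a=1}^k\alpha_au_a,\qquad\sum_a\alpha_a=1,\qquad|\alpha_a|\le1.
\]
Put $B=\bigcup_a\{\chi_{u_a}\ne\chi_u\}$ and $W=\{\chi_{u'}\ne\chi_u\}$. The set $B$ does not depend on $u'$, and $0<\sigma(B)\le m\lambda$. We shall predict the sign $\chi_{u'}$ on most of $W$. Null sets are ignored.

\emph{Outside $B$.} Put $b_a=\lfloor m\alpha_a\rfloor/m$ for $a\ge2$, and $b_1=-\sum_{a\ge2}b_a$. Then $b_1\le\alpha_1-1+(k-1)/m$, so $b_a\le\alpha_a$ for every $a$. The vector
\[
v_0=\sum_ab_au_a=\sum_{a\ge2}b_a(u_a-u_1)
\]
lies in $\R^{j-1}$, and takes at most $(2m+1)^m$ values as $u'$ varies. Let $y\in W\setminus B$ and $\tau=\chi_{u'}(y)$. Then $\tau u_a^\top y<0$ for all $a$, and hence
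\[
\tau v_0^\top y=\sum_ab_a\,\tau u_a^\top y\ge\sum_a\alpha_a\,\tau u_a^\top y=\tau u'^\top y>0.
\]
Thus $\chi_{v_0}=\chi_{u'}$ on $W\setminus B$. If $v_0=0$, this shows that $W\setminus B$ is null, and we replace $v_0$ by $e_1$. Put all the vectors $v_0$, normalized, into $V(u,\lambda)$.

\emph{Inside $B$.} We use the sampling construction of a cutting \citep{Cla1987}. For $v_1,\ldots,v_{j-1}\in\R^{j-1}$, let
\[
Z(v_1,\ldots,v_{j-1})=\{y:v_a^\top y>0>v_b^\top y\text{ for some }a,b\}.
\]
These sets have VC dimension at most $C$. The $\eps$-net theorem \citep{HW1987}, applied to $\sigma(\cdot\,|B)$, gives a set $Y$ of at most $C$ points that meets every such $Z$ with $\sigma(Z\cap B)>\sigma(B)/(8m)$. Cut $\R^{j-1}$ by its coordinate hyperplanes and by those sets $\{v:v^\top y=0\}$, $y\in Y$, that are hyperplanes of $\R^{j-1}$. This gives at most $C$ closed pointed polyhedral cones, with at most $C$ extreme rays in total. Add the unit vectors of these rays to $V(u,\lambda)$.

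The nonzero vector $g=u'-u$ lies in one of the cones. By Carath\'eodory's theorem, it is a nonnegative combination of extreme vectors $v_1,\ldots,v_{j-1}$ of that cone. The set $Z=Z(v_1,\ldots,v_{j-1})$ misses $Y$, so $\sigma(Z\cap B)\le\lambda/8$. Outside $Z$, the signs $\chi_{v_1},\ldots,\chi_{v_{j-1}}$ agree, and hence equal $\chi_g$. On $W$, we have $\chi_g=\chi_{u'}$.

Define $\phi=\chi_{v_0}$ on $Z$ and $\phi=\chi_{v_1}$ outside $Z$. This function has the required form, and it equals $\chi_{u'}$ on $W\setminus(Z\cap B)$. Therefore
\[
\int(\chi_{u'}-\chi_u)\,\phi\,d\sigma=2\int_W\chi_{u'}\phi\,d\sigma\ge2\sigma(W)-4\sigma(Z\cap B)\ge\frac\lambda2.
\]
This is the required bound. \qed
\medskip

Let $Q\subset\Sp^{m-1}$ be finite. Call a map $v\mapsto v'$ from $Q$ to $\Sp^{m-1}$ an \emph{$\eps$-copy} of $Q$ if it preserves types and
\[
\big|\sigma(\mathbf C(\tau_0v_0,\ldots,\tau_mv_m))-\sigma(\mathbf C(\tau_0v_0',\ldots,\tau_mv_m'))\big|\le\eps
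\]
for all $v_0,\ldots,v_m\in Q$ and all signs $\tau_0,\ldots,\tau_m$.

\begin{proposition}\label{Rigid}
There is a constant $L$, depending only on $m$, with the following property. For every smooth $\sigma$, every $0<\eps\le1/4$ and every $u\in\Sp^{m-1}$, there is a set $Q(u)\ni u$ of at most $L\log^{m-1}(1/\eps)$ unit vectors such that every $\eps$-copy of $Q(u)$ satisfies $d(u,u')\le L\eps$.
\end{proposition}

\noindent\textbf{Proof}. We prove the bounds $|Q(u)|\le L_j\log^{j-1}(1/\eps)$ and $d(u,u')\le L_j\eps$ by induction on the level $j$ of $u$, with increasing constants $L_j$. A unit vector of level one is determined by its type, so for $j=1$ we take $Q(u)=\{u\}$. For $j\ge2$, put
\[
Q(u)=\{u\}\cup\bigcup_\lambda\ \bigcup_{v\in V(u,\lambda)}Q(v),
\]
where $\lambda$ runs over those of the numbers $1,1/2,1/4,\ldots$ that are at least $\eps$. There are at most $3\log(1/\eps)$ of them, which gives the bound on $|Q(u)|$.

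Consider an $\eps$-copy with $d(u,u')>\eps$. Choose $\lambda$ from the list with $\lambda/2<d(u,u')\le\lambda$, and take $\phi=\psi(\chi_{v_0},\ldots,\chi_{v_{j-1}})$ from Proposition \ref{Detect}. Let $\phi'=\psi(\chi_{v_0'},\ldots,\chi_{v_{j-1}'})$. The copy restricts to an $\eps$-copy of each $Q(v_a)$. By induction, $\sigma\{\phi\ne\phi'\}\le mL_{j-1}\eps$.

The integral $\int\chi_u\phi\,d\sigma$ is a signed sum of at most $2^{m+1}$ cell probabilities, and $\int\chi_{u'}\phi'\,d\sigma$ is the same sum for the copied cells. Hence
\[
\frac\lambda4\le\int\chi_{u'}(\phi-\phi')\,d\sigma+\int(\chi_{u'}\phi'-\chi_u\phi)\,d\sigma\le(2mL_{j-1}+2^{m+1})\,\eps.
\]
Since $d(u,u')\le\lambda$, the induction is complete. \qed
\medskip

Both features of Proposition \ref{Rigid} are needed for the exponent $\kappa$. The set $Q(u)$ has polylogarithmic size, and the error is linear in $\eps$.

\section{Balancing all halfspaces}
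\label{Balance}

For two distributions on $\R^m$, let $\rho(\nu,\nu')=\sup|\nu(\mathbf C)-\nu'(\mathbf C)|$, where the supremum runs over all cells. The exponent $\kappa$ enters through the following known consequence of the work of \citet{MWW1993}.

\begin{proposition}\label{Approx}
For $0<\eps\le1/4$, there is an integer $h\le C\eps^{-1/\kappa}\log(1/\eps)$ such that every smooth distribution on $\R^m$ is within $\rho$-distance $\eps$ of the empirical distribution of some $h$ points.
\end{proposition}

\noindent\textbf{Proof}. For $m=2$, cells are angular sectors. Divide the plane into $h=\lceil2/\eps\rceil$ sectors of equal probability, and take one point in each.

For $m\ge3$, we use the dual shatter function bound; see \citet{MWW1993} and \citet[Chapter 5]{Mat1999}. It states the following for fixed $q>1$. If any $l$ sets of a system on $k$ points divide the points into $O(l^q)$ classes, then some two-coloring has discrepancy $O(k^{1/2-1/(2q)}\sqrt{\log k})$ on every set. Any $l$ cells are bounded by at most $(m+1)l$ hyperplanes through the origin, and these have $O(l^{m-1})$ faces. So the bound applies with $q=m-1$ to the cells together with the whole space.

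For even $k$, we can make the two color classes equal in size while at most doubling the discrepancy. Keeping one class then changes the empirical distribution by at most $Ck^{-\kappa}\sqrt{\log k}$ in $\rho$. Cells form a VC class, so we may start from a sample whose size is a large power of two and whose error is at most $\eps/2$. Halve it repeatedly until $h$ points remain. The added errors sum to at most $Ch^{-\kappa}\sqrt{\log h}$. This is at most $\eps/2$ for a power of two $h$ of the stated size. \qed
\medskip

\noindent\textbf{Proof of Theorem \ref{BU}}. Let $0<\eps\le1/20$, to be chosen below. Put $\ell=\log(1/\eps)$ and $t=\lceil L\ell^{m-1}\rceil$.

\emph{Step 1: the test maps.} Let $(\nu,\nu')$ be an ordered pair of distributions, not necessarily smooth, and let $U=(u_1,\ldots,u_t)$ be a list of unit vectors. Form the $(2t)^{m+1}$ cells $\mathbf C(\pm u_{a_0},\ldots,\pm u_{a_m})$ in a fixed order. The \emph{profile}
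\[
\Pi(U;\nu,\nu')\in[0,1]^J,\qquad J=2(2t)^{m+1},
\]
lists first their $\nu$-probabilities and then their $\nu'$-probabilities. A \emph{pattern} $\omega$ consists of a list of $t$ types and a point $x_\omega\in(\eps\mathbb Z\cap[0,1])^J$. The number $M$ of patterns is at most $(2m)^t(1+1/\eps)^J$, so
\begin{equation}\label{logM}
\log(2M)\le C\ell^{(m-1)(m+1)+1}=C\ell^{m^2}.
\end{equation}
Define
\[
\Phi_\omega(\nu,\nu')=\inf\big\{\|\Pi(U;\nu,\nu')-x_\omega\|_\infty:U\text{ has the types listed in }\omega\big\}.
\]
Directly from the definition,
\begin{equation}\label{Lip}
|\Phi_\omega(\nu,\nu')-\Phi_\omega(\mu,\mu')|\le\max\{\rho(\nu,\mu),\rho(\nu',\mu')\}.
\end{equation}
The test maps $f_i:\Sp^K\to\R^M$ are
\[
f_i(\xi)_\omega=\Phi_\omega(\nu_{i,\xi},\nu_{i,-\xi})-\Phi_\omega(\nu_{i,-\xi},\nu_{i,\xi}).
\]
They are odd. By weak continuity and smoothness, $\nu_{i,\xi}(\mathbf C(v_0,\ldots,v_m))$ is jointly continuous in $(\xi,v_0,\ldots,v_m)$ on the compact set $\Sp^K\times(\Sp^{m-1})^{m+1}$. Hence $\xi\mapsto\nu_{i,\xi}$ is $\rho$-continuous, and $f_i$ is continuous by \eqref{Lip}.

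\emph{Step 2: their images are small.} Use Proposition \ref{Approx} to replace $\nu_{i,\xi}$ and $\nu_{i,-\xi}$ by the empirical distributions of $y_1,\ldots,y_h$ and of $y_{h+1},\ldots,y_{2h}$. By \eqref{Lip}, this changes each coordinate of $f_i(\xi)$ by at most $2\eps$. We count the vectors that can result.

The type of $u$, and the points $y_a$ that lie in $H_u$ or in $H_{-u}$, can be read from the sign vector
\[
\big(\chi_u(e_1),\ldots,\chi_u(e_m),\chi_u(y_1),\ldots,\chi_u(y_{2h})\big).
\]
So the resulting vector in $\R^M$ depends only on the set of these sign vectors as $u$ ranges over $\Sp^{m-1}$. The matrix $(e_1,\ldots,e_m,y_1,\ldots,y_{2h})$ has rank $m$, so this set is determined by the signs of its $m\times m$ minors \citep[Chapter 3]{BLSWZ1999}.

We count these signs as in \citet{GP1986}. For $a\ge b\ge2$, any $a$ polynomials of degree at most $m$ in $b$ real variables have at most $(50ma/b)^b$ sign patterns, zeros included \citep[Theorem 6.2.1]{Mat2002}. Here we may take $a=(2h+m)^m$ and $b=2hm$. Consequently, the image of $f_i$ is covered by $N$ cubes of radius $3\eps$, where
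\begin{equation}\label{logN}
\log(2N)\le Ch\log(2h)\le C\eps^{-1/\kappa}\ell^2.
\end{equation}
Now choose
\[
\eps=\big(C_0(\log s)^{m^2+2}/s\big)^\kappa
\]
with a large constant $C_0\ge1$. For $s\ge s_0$, we have $\eps\le1/20$ and $\ell\le\log s$. By \eqref{logM} and \eqref{logN}, $16\log(2M)\log(2N)<s$. Proposition \ref{Entropy} yields $\xi$ with $\|f_i(\xi)\|_\infty<3\eps$ for all $i$.

\emph{Step 3: an approximate zero balances every halfspace.} Fix $i$ and $u\in\Sp^{m-1}$. Write $\nu=\nu_{i,\xi}$, $\nu'=\nu_{i,-\xi}$ and $\sigma=(\nu+\nu')/2$. Take $Q(u)$ from Proposition \ref{Rigid} for $\sigma$, with accuracy $5\eps$. List its elements, and pad the list arbitrarily to a list $U$ of length $t$. Choose a pattern $\omega$ that has the types of $U$ and satisfies $\|\Pi(U;\nu,\nu')-x_\omega\|_\infty\le\eps$.

Then $\Phi_\omega(\nu,\nu')\le\eps$, and therefore $\Phi_\omega(\nu',\nu)<4\eps$. So there is a list $U'$ with the same types such that
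\[
\|\Pi(U';\nu',\nu)-\Pi(U;\nu,\nu')\|_\infty\le5\eps.
\]
For corresponding cells $\mathbf C$ of $U$ and $\mathbf C'$ of $U'$, this says that
\begin{equation}\label{swap}
|\nu'(\mathbf C')-\nu(\mathbf C)|\le5\eps,\qquad|\nu(\mathbf C')-\nu'(\mathbf C)|\le5\eps.
\end{equation}
Averaging gives $|\sigma(\mathbf C')-\sigma(\mathbf C)|\le5\eps$. Thus $U'$ provides a $5\eps$-copy of $Q(u)$, and Proposition \ref{Rigid} gives $d(u,u')\le5L\eps$. Finally, apply \eqref{swap} to the cell $H_u$, and use $\nu'\le2\sigma$:
\[
|\nu(H_u)-\nu'(H_u)|\le|\nu(H_u)-\nu'(H_{u'})|+2d(u,u')\le(5+10L)\,\eps.
\]
Since $i$ and $u$ were arbitrary, the theorem follows. \qed

\section{Optimality of the exponent}
\label{Optimal}

We first show that a distribution concentrated near well separated directions cannot balance all halfspaces. The argument is a variant of the $L^2$ discrepancy method of \citet{Beck1984} and \citet{Ale1990}. For unit vectors, write $\varrho(y,y')=\min\{\|y-y'\|,\|y+y'\|\}$.

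\begin{proposition}\label{Unbalanced}
Let $0<\theta\le c$, and let $y_1,\ldots,y_k\in\Sp^{m-1}$ satisfy $\varrho(y_j,y_{j'})\ge\theta$ for $j\ne j'$. Let $\nu$ be a smooth distribution on $\Sp^{m-1}$ that gives probability at least $0.9$ to the points within Euclidean distance $\theta^2$ of $\{y_1,\ldots,y_k\}$. Then
\[
D(0|\nu)\le\frac12-c\sqrt{\theta/k}.
\]
\end{proposition}

\noindent\textbf{Proof}. Let $R$ be a large constant, and let $l\in[R\theta^{-2},2R\theta^{-2}]$ be an odd integer. Put $g(y)=\sum_j(y_j^\top y)^l$ for $y\in\Sp^{m-1}$. We have
\[
|y_j^\top y|=1-\varrho(y_j,y)^2/2\le\exp\big(-\varrho(y_j,y)^2/2\big).
\]
At most one index $j$ has $\varrho(y_j,y)<\theta/2$. For each integer $a\ge1$, comparison of volumes shows that at most $(a+2)^m$ indices have $\varrho(y_j,y)<(a+1)\theta/2$. So the terms with $\varrho(y_j,y)\ge\theta/2$ have total absolute value at most
\[
\sum_{a\ge1}(a+2)^me^{-Ra^2/8}\le0.1,
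\]
once $R$ is large enough. In particular, $|g|\le1.1$ everywhere. If $\|y-y_j\|\le\theta^2$ and $\theta$ is small, then $(y_j^\top y)^l\ge1-l\theta^4/2\ge0.9$, so $g(y)\ge0.8$. Hence $\int g\,d\nu\ge0.72-0.11>1/2$.

Let $\mathbf M_l=\int y^{\otimes l}\,d\nu(y)$. Then
\[
\int g\,d\nu=\Big\langle\mathbf M_l,\sum_jy_j^{\otimes l}\Big\rangle,\qquad
\Big\|\sum_jy_j^{\otimes l}\Big\|^2=\sum_jg(y_j)\le1.1\,k.
\]
The Cauchy--Schwarz inequality gives $\|\mathbf M_l\|^2\ge1/(5k)$.

For $u$ uniform on $\Sp^{m-1}$, we have $\mathrm E\,\chi_u(y)\chi_u(y')=\frac2\pi\arcsin(y^\top y')$. Moreover, $\arcsin x=\sum_{l\text{ odd}}a_lx^l$ on $[-1,1]$, where the coefficients are summable and $a_l\ge cl^{-3/2}$. Keeping only the odd $l$ in the range above, we get
\[
\mathrm E\Big(\int\chi_u\,d\nu\Big)^2=\frac2\pi\sum_{l\text{ odd}}a_l\|\mathbf M_l\|^2\ge\frac{c\,\theta^{-2}\theta^3}{k}=\frac{c\,\theta}k.
\]
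Since $\nu$ is smooth, $D(0|\nu)=\frac12-\frac12\sup_u|\int\chi_u\,d\nu|$, and the claim follows. \qed
\medskip

It remains to find distributions such that, in every projection, at least one of them has this form.
\medskip

\noindent\textbf{Proof of Theorem \ref{Main}(ii)}. Put
\[
n=\lceil C_1s\log s\rceil,\qquad\zeta=n^{-3},\qquad\theta=c_0n^{-1/(m-1)}.
\]
We choose $c_0$ small, then $C_1$ large, and then $s_0$ large. Let $X_{ij}$, for $i\le r$ and $j\le n$, be independent standard normal vectors in $\R^p$. Let $P_i$ be the equal mixture of the uniform distributions on the balls of radius $\zeta$ about $X_{i1},\ldots,X_{in}$.

\emph{Step 1: a good realization.} The norm of an $rn\times p$ standard normal matrix exceeds $\sqrt{rn}+\sqrt p+x$ with probability at most $e^{-x^2/2}$ \citep{DS2001}. Since $rn\ge p$, with probability at least $1-e^{-rn/2}$ we have
\begin{equation}\label{op}
\sum_{i,j}(v^\top X_{ij})^2\le9rn\|v\|^2\qquad\text{for all }v\in\R^p.
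\end{equation}

Let $\mathcal A$ be the set of pairs $(A,b)$ with $AA^\top=I_m$ and $\|b\|\le7$. Fix such a pair. The vectors $Y_{ij}=AX_{ij}-b$ are independent, and their density is at most $C$ times that of $N(0,2I_m)$. So their directions $y_{ij}=Y_{ij}/\|Y_{ij}\|$ have density at most $C$ on the sphere. Call $(i,j)$ \emph{bad} for $(A,b)$ if $\|Y_{ij}\|<c_0$, or if $\varrho(y_{ij},y_{ij'})<\theta$ for some $j'<j$.

Expose the vectors in lexicographic order. Given the past, $(i,j)$ is bad with probability at most $Cc_0^m+Cn\theta^{m-1}\le1/100$. By stochastic domination and Hoeffding's inequality, more than $rn/20$ pairs are bad with probability at most $e^{-rn/400}$.

The set $\mathcal A\subset\R^{m(p+1)}$ contains a Euclidean $\zeta$-net $\mathcal A'$ with at most $\exp(Cp\log n)$ points. For $s\ge s_0$, we have $\log n\le2\log s$, whereas $rn\ge C_1p\log s$. By a union bound, we can fix a realization for which \eqref{op} holds and every point of $\mathcal A'$ has at most $rn/20$ bad pairs.

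\emph{Step 2: an arbitrary flat.} Write $\mathbf F=\{x:Ax=b\}$ with $AA^\top=I_m$. Suppose first that $\|b\|>7$, and put $v=A^\top b/\|b\|$. The halfspace $\{x:v^\top x\ge\|b\|\}$ contains $\mathbf F$, and it meets only balls with $v^\top X_{ij}\ge6$. By \eqref{op}, there are at most $rn/4$ such balls. Hence $D(\mathbf F|P_i)\le1/4$ for some $i$.

Otherwise, choose $(A',b')\in\mathcal A'$ within distance $\zeta$ of $(A,b)$, and let $Y_{ij}$ and $y_{ij}$ refer to $(A',b')$. Applying \eqref{op} to the rows of $A-A'$ gives
\[
\sum_{i,j}\|(A-A')X_{ij}\|^2\le9rn\zeta^2.
\]
So at most $rn/20$ pairs have $\|(A-A')X_{ij}\|>14\zeta$. Discard these pairs and the bad ones. For some $i$, a set $I$ of at least $0.9n$ indices $j$ remains.

The directions $y_{ij}$, $j\in I$, are $\theta$-separated in $\varrho$. If $j\in I$ and $\|x-X_{ij}\|\le\zeta$, then $\|Ax-b-Y_{ij}\|\le16\zeta$. The direction of $Ax-b$ is therefore within $32\zeta/c_0\le\theta^2$ of $y_{ij}$. Thus Proposition \ref{Unbalanced} applies, with $k=|I|\le n$, to the law of the direction of $AX-b$ under $P_i$. It gives
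\[
D(\mathbf F|P_i)\le\frac12-c\sqrt{\theta/n}\le\frac12-cn^{-\kappa}.
\]
Since $n\le Cs\log s$, this is the stated bound. \qed

\section{Concluding discussions}
\label{Conclude}

We have determined the exponent with which the guaranteed Tukey depth of a flat of fixed codimension approaches $1/2$, for any number of distributions. It is the exponent with which a distribution on $\Sp^{m-1}$ can be approximated on hemispheres by finitely many points. Proposition \ref{Entropy} turns the size of such an approximation into a number of parameters, and Proposition \ref{Rigid} makes this possible without any regularity bound on the projections. The flat can always be taken from the family \eqref{Axi} of moving averages, which has only $p-m$ parameters.
\medskip

Three questions remain open. The first is the true power of the logarithm in Theorem \ref{Main}. We have not optimized it, and for $m=2$ and $r=1$ the bound of \citet{BMN2010} shows that none is needed in part (i). The second is the dependence on $m$, which our constants do not track. The third is computational. The proof gives no efficient procedure, and it would be useful to know whether, for fixed $m$, a flat of the guaranteed depth can be found in time polynomial in both the sample size and $p$.

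\end{document}
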